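# A gap between $n+1$ and $2^{n+1}-2$ rays for anonymous price adjustment processes under gross substitutability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simplicial variable dimension algorithm follows a path of prices that leaves the starting point along one of finitely many rays and then passes through a sequence of stages, each of which costs at least one pivot step. Joosten and Talman asked for an algorithm on the unit simplex $S^n$ having more than $n+1$ and fewer than $2^{n+1}-2$ rays, and gave one with $n(n+1)$ rays. We show that gross substitutability singles out exactly the two numbers in their question. Let $n\ge4$, let the start be the barycentre, and let the rays be given by the vertices of a polytope that is invariant under permutations of the goods. Then the number of stages can be bounded over all excess demand functions with gross substitutes for only three polytopes, up to scale. Two of them have $n+1$ vertices and one has $2^{n+1}-2$, and for these $n$ stages suffice. For the $n(n+1)$-ray process and any interior starting point we construct a Cobb–Douglas economy that requires $2^{n-1}$ stages. With four goods its path can also be arbitrarily long under gross substitutability. More generally, exponentially many stages occur in some Cobb–Douglas economy whenever the polytope is invariant under permutations, is symmetric about the origin, and has at most $(2-\varepsilon)^n$ vertices.

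**Key words:** Price adjustment, variable dimension algorithm, gross substitutes, pivot steps.

## 1 Introduction

An equilibrium of an exchange economy with $n+1$ goods is a zero point of its excess demand function $z$ on the unit simplex $S^n=\{p\in\mathbb R^{n+1}_+\mid\sum_jp_j=1\}$. A simplicial variable dimension algorithm approximates such a point by following a price adjustment process. The simplex is divided into cones with the starting point as apex, and to each cone belongs a condition on the excess demands. The process moves within one cone while maintaining the corresponding condition, then passes to a cone of higher or lower dimension, and so on. We call each of these phases a stage. The one-dimensional cones are the rays of the algorithm.

The classical test for a rule of price adjustment is an economy with gross substitutes, in which a rise in one price increases the excess demand for every other good. Cobb–Douglas economies are of this kind. The equilibrium is then unique and the tâtonnement converges to it, see Arrow, Block and Hurwicz (1959).

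Three variable dimension processes behave very well in these economies. The first raises the relative prices of the goods with the highest excess demand, as in Doup and Talman (1987). The second lowers the relative prices of the goods with the lowest excess demand. Both have $n+1$ rays. The third is governed by the signs of the excess demands and has $2^{n+1}-2$ rays, see van der Laan and Talman (1987) and Doup, van der Laan and Talman (1987). Its behaviour under gross substitutability was studied by Herings (1997). Under gross substitutability none of the three ever returns to a cone of lower dimension, so each reaches the equilibrium within $n$ stages.

Joosten and Talman (1993) drew attention to the distance between the numbers $n+1$ and $2^{n+1}-2$ and asked for an algorithm in between. They found one with $n(n+1)$ rays by combining the first two rules: the scarcest good becomes dearer while the most abundant good becomes cheaper. The process is studied further in Joosten and Talman (1998). In fact every polytope around the starting point defines a process, with one ray for each vertex, see Talman and Yamamoto (1989) and the general framework of Kojima and Yamamoto (1982). So there are many intermediate processes, and the question is whether any of them behaves as well as the classical ones.

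For processes that treat all goods alike, which we call anonymous, the answer is negative. If $n\ge4$, then for every anonymous polytope other than the three classical ones the number of stages is unbounded over economies with gross substitutes, already for a fixed number of goods (Theorem 4.1).

The failure also shows in Cobb–Douglas economies. For every interior starting point there is such an economy in which the $n(n+1)$-ray process needs $2^{n-1}$ stages, while each of the two processes from which it was built needs at most $n$ (Theorem 5.1). Moreover, an anonymous process that treats scarcity and abundance symmetrically can have polynomially many stages in all Cobb–Douglas economies only if its number of rays is at least of the order $2^n/\sqrt n$ (Theorem 5.2 and Corollary 5.1). These lower bounds carry over to the number of pivot steps for all sufficiently fine triangulations. The stages in these examples are short. We therefore also show that under gross substitutability the prices of the $n(n+1)$-ray process can make arbitrarily many swings of a fixed size (Theorem 6.1).

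Exponentially long paths are known for the simplex method (Klee and Minty (1972)), for complementary pivoting (Murty (1978)), for piecewise linear homotopy algorithms applied to affine functions (Todd (1982)), and for the Lasso (Mairal and Yu (2012)). Our exponential examples use the repeated folding that underlies such constructions. What has to be added is that the folding can be carried out with gross substitutes only, which is impossible for the three classical processes. In one proof we borrow a doubling of coordinates from Gremban (1996). Conditions under which a parametric solution path never turns back were given by Cottle (1972) and by Efron, Hastie, Johnstone and Tibshirani (2004). These authors fix the system of cones and ask which matrices behave well. We fix the class of economies and determine the systems of cones.

Two limitations should be mentioned. We do not classify processes that treat the goods unequally, for instance by ordering them or by using a numéraire. Also, the upper bound $n$ concerns the stages of the exact process and is not a bound on pivot steps.

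Section 2 contains the definitions and a lemma that turns local models into economies. Section 3 treats the three classical processes, and Section 4 proves the gap theorem. Section 5 deals with Cobb–Douglas economies and Section 6 with the length of the path.

## 2 Preliminaries

Throughout, $n\ge2$ and $I^k=\{1,\dots,k\}$. The $i$-th unit vector of $\mathbb R^{n+1}$ is $e(i)$, and $e$ is the vector of ones. For $S\subset I^{n+1}$ we put $e(S)=\sum_{i\in S}e(i)$, and for a vector $w$ we put $w[S]=\sum_{i\in S}w_i$. Let $E=\{x\in\mathbb R^{n+1}\mid e^Tx=0\}$, and let $\Pi$ be the orthogonal projection on $E$. Unless stated otherwise the starting point is $v=e/(n+1)$.

**Definition 2.1** The class $\mathcal G$ consists of the continuously differentiable functions $z$ from the positive price vectors to $\mathbb R^{n+1}$ that are homogeneous of degree zero, satisfy Walras' law $p^Tz(p)=0$, satisfy $\partial z_i/\partial p_j>0$ for $i\ne j$, and have a zero point.

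By Debreu (1974), every such function is the excess demand of an exchange economy on any given compact set of positive prices. For $z\in\mathcal G$ and positive vectors $p$ and $q$ that are not proportional,

$$z_i(p)<z_i(q)\quad\text{if } i \text{ maximizes } p_i/q_i. \tag{1}$$

To see this, rescale $q$ so that $q\ge p$ and $q_i=p_i$. In particular the equilibrium is unique up to scale.

**Definition 2.2** A *ray polytope* is a polytope $K\subset E$ having $0$ in its interior relative to $E$. Its number of rays is its number of vertices. It is *anonymous* if it is invariant under all permutations of the coordinates. By a face we mean a nonempty proper face. For a face $F$,

$$A(F)=S^n\cap(v+\operatorname{cone}F),\qquad N(F)=\{y\in E\mid \text{every } r\in F \text{ maximizes } y^Tr \text{ over } K\}.$$

**Definition 2.3** A *process* with ray polytope $K$ assigns to each face $F$ a closed cone $Z(F)\subset\mathbb R^{n+1}$ with $Z(F)\cap E=N(F)$. For a continuous function $z$, a price vector $p$ *belongs to* $F$ if $p\in A(F)$ and $z(p)\in Z(F)$. A *path* is a continuous curve from $v$ to a point where $z\ge0$ or $z\le0$, each point of which belongs to some face. Its *number of stages* is the least number, possibly infinite, of consecutive arcs into which it can be cut such that all points of an arc belong to one common face.

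For $z\in\mathcal G$ a path ends at the equilibrium, by Walras' law. The standard choice is $Z(F)=N(F)+\mathbb Re$, but our lower bounds hold for every choice. The four processes of the introduction are the following.

1. $K=\Delta=\operatorname{conv}\{\Pi e(i)\mid i\in I^{n+1}\}$, with $n+1$ rays. A face is given by a nonempty proper set $T\subset I^{n+1}$. The goods outside $T$ have the lowest price and those in $T$ have the highest excess demand.
2. $K=-\Delta$, with $n+1$ rays. The goods outside $T$ have the highest price and those in $T$ have the lowest excess demand.
3. $K=H=\{x\in E\mid\max_ix_i-\min_ix_i\le1\}$, with the $2^{n+1}-2$ vertices $\Pi e(S)$. A face is given by disjoint nonempty sets $U$ and $L$. The goods in $U$ have the highest price and $z_i\ge0$, those in $L$ have the lowest price and $z_i\le0$, and all other markets clear.
4. $K=\operatorname{conv}\{e(i)-e(j)\mid i\ne j\}$, with $n(n+1)$ rays. A face is given by disjoint nonempty sets $T^+$ and $T^-$. The goods in $T^+$ have $p_i\ge v_i$ and the highest excess demand, those in $T^-$ have $p_i\le v_i$ and the lowest excess demand, and $p_i=v_i$ for all others.

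A simplicial algorithm generates a path for a piecewise linear approximation of $z$. One pivot step produces one line segment, all of whose points belong to one face. So there are at least as many pivot steps as stages.

We say that $z$ *forces $M$ stages* if there is a compact set of positive price vectors in $S^n$ with the following property: for every continuous function that is uniformly close enough to $z$ on this set, every path has at least $M$ stages. In that case the exact process has at least $M$ stages, and the algorithm makes at least $M$ pivot steps for every triangulation of sufficiently small mesh.

Most of our economies will be built from their behaviour near $v$. A *substitution matrix* is a square matrix of order $n+1$ with negative off-diagonal entries and with all row and column sums equal to zero.

**Definition 2.4** A *local model* is a function $f:E\to E$ of the form $f(x)=b-Ax+\varphi(x)$. Here $b\in E$, $A$ is a substitution matrix, and $\varphi:E\to E$ is smooth with compact support and such that $A-D\varphi(x)\Pi$ is a substitution matrix for every $x$. A point $x\in E$ *belongs to* the face $F$ if $x\in\operatorname{cone}F$ and $f(x)\in N(F)$. The *level* of a point $x$ is $\lambda(x)=\max_{r\in K}f(x)^Tr$.

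**Lemma 2.1** *Let a process with ray polytope $K$ and a local model $f$ be given.*

*(a) Distinct points that belong to faces have distinct levels.*

*(b) Let $x^1,\dots,x^M$ be nonzero points that belong to faces, with $\lambda(x^1)>\dots>\lambda(x^M)>0$, and suppose that no two consecutive ones belong to a common face. Then some $z\in\mathcal G$ forces $M$ stages. If $\varphi=0$, then $z$ can be taken to be the excess demand of a Cobb–Douglas economy with $n+1$ consumers.*

**Proof.** A substitution matrix $A$ satisfies $x^TAx=\frac12\sum_{i\ne j}|A_{ij}|(x_i-x_j)^2$. The matrices $A-D\varphi(x)\Pi$ form a compact set, so there is a $c>0$ with

$$(f(x)-f(x'))^T(x-x')\le-c\|x-x'\|^2\quad\text{for all }x,x'\in E. \tag{2}$$

In particular $f$ has a zero point. Let $g$ be the gauge of $K$. Then $f(x)^Tx'\le\lambda(x)g(x')$ for all $x'\in E$, with equality for $x'=x$ when $x$ belongs to a face. If $x$ and $x'$ belong to faces and have the same level, the left side of (2) is therefore nonnegative. This proves (a).

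Taking $x'=0$ in (2) gives, for a point $x$ that belongs to a face,

$$0\le\lambda(x)g(x)\le f(0)^Tx-c\|x\|^2 .$$

Hence $\|x\|<R:=1+\|f(0)\|/c$, and $\lambda(x)<\lambda(0)$ if $x\neq0$.

For $\delta>0$ and a positive price vector $p$ with mean price $\bar p$, define

$$x(p)=(p/\bar p-e)/\delta,\qquad z^\delta_i(p)=\delta\,\bar p\,f_i(x(p))/p_i .$$

This function is homogeneous of degree zero, satisfies Walras' law, and has a positive zero point when $\delta$ is small. For $j\ne i$ and $x=x(p)$,

$$p_i\,\frac{\partial z_i^\delta}{\partial p_j}=-(A-D\varphi(x)\Pi)_{ij}+\frac{\delta}{n+1}\big(b+\varphi(x)-D\varphi(x)x\big)_i .$$

The first term is positive and bounded away from zero, and the second is uniformly $O(\delta)$. So $z^\delta\in\mathcal G$ for small $\delta$.

If $\varphi=0$, then $z_i^\delta(p)=\sum_jC_{ij}p_j/p_i-\omega$ with $C=\omega I-A+\delta be^T/(n+1)$. For large $\omega$ and small $\delta$ the matrix $C$ is positive and has column sums $\omega$. This is the economy in which consumer $j$ owns $\omega$ units of good $j$ and spends the share $C_{ij}/\omega$ of income on good $i$.

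Suppose now that for a sequence $\delta\to0$ there are continuous functions $\tilde z^\delta$, within $\delta^2$ of $z^\delta$ on $\{p\in S^n\mid\|x(p)\|\le R\}$, that have a path with fewer than $M$ stages. On this set $\tilde z^\delta(p)/\delta=f(x(p))+O(\delta)$, and $p\in A(F)$ means that $x(p)\in\operatorname{cone}F$. Since $Z(F)$ is closed and $Z(F)\cap E=N(F)$, we have the following. If price vectors $p^\delta$ in this set belong to $F$ and $x(p^\delta)\to x$, then $x$ belongs to $F$ in the local model.

Consequently, for small $\delta$ the path never reaches $\|x(p)\|=R$. At its end the vector $f(x(p))\in E$ is within $O(\delta)$ of a nonnegative or a nonpositive vector, so the level there is $O(\delta)$. At its start the level exceeds $\lambda(x^1)$. Thus the path attains the levels $\lambda(x^1),\dots,\lambda(x^M)$ in this order, and two consecutive ones are attained within one stage.

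Along a subsequence these are always the same levels $\lambda(x^k)$ and $\lambda(x^{k+1})$, the face $F$ of the stage is the same, and the two points converge. By (a) their limits are $x^k$ and $x^{k+1}$. Both belong to $F$, which is a contradiction. $\square$

## 3 The three classical processes

The result of this section is known in substance. We prove it in the form needed later. We use the following consequence of Brouwer's theorem. For a continuous function $y$ on a box $[l,u]$ there is a point $p$, called a stationary point, such that $y_i(p)>0$ only if $p_i=u_i$, and $y_i(p)<0$ only if $p_i=l_i$.

**Theorem 3.1** *For every $z\in\mathcal G$, each of the processes 1, 2 and 3 has a path with at most $n$ stages.*

**Proof.** Let $p^*$ be the equilibrium, scaled so that $\min_ip_i^*=1$. We may assume $p^*\ne e$. We construct curves of positive vectors, which become paths after rescaling into $S^n$.

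*Process 1.* For $0\le\beta\le\beta_0=\max_iz_i(e)$, let $p$ be a stationary point of $z-\beta e$ on $[e,p^*]$. If $p_i=p_i^*$, then $z_i(p)\le0$ by (1). Hence

$$\min_ip_i=1,\qquad z(p)\le\beta e,\qquad z_i(p)=\beta\ \text{ if }p_i>1. \tag{3}$$

Let $p'$ satisfy (3) for some $\beta'\le\beta$. If the maximum of $p_i/p_i'$ exceeded one, then (1) would give $\beta=z_i(p)<z_i(p')\le\beta'$ for a maximizing $i$. So $p\le p'$.

It follows that (3) has a unique solution $p(\beta)$. It is continuous in $\beta$ by compactness, and $p(\beta_0)=e$ and $p(0)=p^*$. For $\beta<\beta_0$ it belongs to the face $T=\{i\mid p_i(\beta)>1\}$. This set is nonempty and proper, and it can only grow as $\beta$ falls, so it takes at most $n$ values. As belonging to a face is a closed condition, there are at most $n$ stages.

*Process 2.* Scale $p^*$ so that its largest component is one, and apply the same argument with reversed inequalities to $z+\beta e$ on $[p^*,e]$.

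*Process 3.* For $1\le t\le t^*=\max_ip_i^*$, let $p$ be a stationary point of $z$ on $[e,te]$. Either $z(p)$ has components of both signs, or $t=t^*$ and $p=p^*$. In both cases $\min_ip_i=1$ and $\max_ip_i=t$.

Let $p'$ be such a point for $t'\ge t$. If the maximum of $p_i/p'_i$ exceeded one, then for a maximizing $i$ we would have $p_i>1$ and $p'_i<t'$. This gives $z_i(p)\ge0\ge z_i(p')$, contradicting (1). So $p\le p'$. In the same way $p'/t'\le p/t$.

Thus $p=p(t)$ is unique and continuous, and it runs from $e$ to $p^*$. For $t>1$ it belongs to the face with $U=\{i\mid p_i=t\}$ and $L=\{i\mid p_i=1\}$. Both sets can only shrink as $t$ grows, and $2\le|U|+|L|\le n+1$. So there are at most $n$ stages. $\square$

## 4 The gap theorem

Let $P=\{w\in E\mid w^Tr\le1\text{ for all }r\in K\}$ be the polar of $K$. The vertices of $P$ are the directions of excess demand that a process maintains, near $v$, in its cones of full dimension. The next lemma holds for every ray polytope, anonymous or not.

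**Lemma 4.1** *Let $w$ be a vertex of $P$ of largest Euclidean norm. Suppose that for some set $S$ of goods $0<w[S]<\max_{y\in P}y[S]$. Then for every process with ray polytope $K$ and every $M$, some $z\in\mathcal G$ forces $M$ stages.*

**Proof.** Since $w$ does not maximize $y[S]$ over $P$, it has an adjacent vertex $w'$ with $w'[S]>w[S]$. Put $d=w-w'$. Then $d[S]<0$, and $d^Tw>0$ by the choice of $w$.

We first find a substitution matrix $A$ and a vector $u\in E$ such that

$$Au=w,\qquad d^Tu=0. \tag{4}$$

Every substitution matrix $A$ is invertible on $E$. Write $u(A)$ for the solution in $E$ of $Au=w$. The matrix $\Pi$ is a substitution matrix, and $d^Tu(\Pi)=d^Tw>0$.

For $\tau\ge1$, let $A^\tau$ be the symmetric substitution matrix whose off-diagonal entry $(i,j)$ is $-1$ if exactly one of $i$ and $j$ lies in $S$, and $-\tau$ otherwise. The identity $u^TA^\tau u=w^Tu$ for $u=u(A^\tau)$ shows that $u$ stays bounded as $\tau\to\infty$. It also shows that $u_i-u_j\to0$ when $i$ and $j$ are both in $S$ or both outside $S$. Summing the equations $A^\tau u=w$ over $S$ gives $\sum_{i\in S,\,j\notin S}(u_i-u_j)=w[S]>0$. So $u(A^\tau)$ tends to a positive multiple of $\Pi e(S)$, and $d^Tu(A^\tau)<0$ for large $\tau$. By continuity, some convex combination $A$ of $\Pi$ and $A^\tau$ satisfies (4).

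Let $F$ be the facet of $K$ dual to $w$, and let $G\subset F$ be the face dual to the edge $[w,w']$. Then $N(F)$ is the half-line through $w$, and $N(G)$ is the cone spanned by $w$ and $w'$. Choose $x^0$ in the relative interior of $\operatorname{cone}G$. Near $x^0$, the cone of $G$ is given by $d^Tx=0$ and the cone of $F$ by $d^Tx\ge0$.

Put $f^0(x)=w-A(x-x^0)$. Choose small numbers $0<\theta_1<\dots<\theta_M<1$ and put $q^k=x^0+\theta_ku$. By (4) these are distinct points of $\operatorname{cone}G$ near $x^0$, and $f^0(q^k)=(1-\theta_k)w$. For small $\varepsilon>0$ define

$$\begin{aligned}x^k&=q^k+\varepsilon d,& y^k&=(1-\theta_k)w&&\text{for odd }k,\\ x^k&=q^k,& y^k&=(1-\theta_k)(w-\varepsilon d)&&\text{for even }k.\end{aligned}$$

Let $\chi_1,\dots,\chi_M$ be smooth functions, independent of $\varepsilon$, with disjoint compact supports and with $\chi_k=1$ near $q^k$. Put

$$f(x)=f^0(x)+\sum_{k=1}^M\chi_k(x)\big(y^k-f^0(x^k)\big).$$

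Since $y^k-f^0(x^k)=O(\varepsilon)$, for small $\varepsilon$ this is a local model with $f(x^k)=y^k$. The level of $x^k$ is $1-\theta_k$.

For odd $k$ the point $x^k$ belongs to $F$. It belongs to no other face, because it lies in the interior of $\operatorname{cone}F$. For even $k$ it belongs to $G$ but not to $F$, because $y^k$ is not on the half-line through $w$. Now apply Lemma 2.1. $\square$

**Theorem 4.1 (Gap theorem)** *Let $n\ge4$ and let $K$ be an anonymous ray polytope. The following statements are equivalent.*

*(i) $K$ is a positive multiple of $\Delta$, $-\Delta$ or $H$.*

*(ii) Some process with ray polytope $K$ has, for every $z\in\mathcal G$, a path with at most $n$ stages.*

*(iii) There are a process with ray polytope $K$ and a number $M$ such that every $z\in\mathcal G$ has a path with at most $M$ stages.*

**Proof.** Theorem 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), and let $w$ be a vertex of $P$ of largest norm. By Lemma 4.1,

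$$w[S]>0\quad\text{implies}\quad y[S]\le w[S]\ \text{ for all }y\in P. \tag{5}$$

The polytope $P$ is invariant under permutations. Let $w_i>w_j$, and let $S$ consist of $j$ and all $k\notin\{i,j\}$ with $w_k>0$. Interchanging $w_i$ and $w_j$ increases $w[S]$, so (5) gives $w[S]\le0$. Since $e^Tw=0$, this inequality can be written in either of the forms

$$-w_j\ge\sum_{k\ne i,j}\max(w_k,0),\qquad w_i\ge\sum_{k\ne i,j}\max(-w_k,0). \tag{6}$$

In particular $w_i\ge0\ge w_j$ whenever $w_i>w_j$. So all positive components of $w$ have one value $\alpha$, and all negative components have one value $-\beta$. Let there be $k^+\geq 1$ of the former and $k^-\geq 1$ of the latter.

Suppose first that $w$ has a zero component. Applying (6) to a positive and a zero component gives $k^+=1$. Applying it to a zero and a negative component gives $k^-=1$. So $w=\alpha(e(i)-e(j))$ for some $i\ne j$. By (5) and anonymity, $y[S]\le\alpha$ for every $y\in P$ and every $S$. A vector in $E$ whose positive components sum to at most $\alpha$ lies in the convex hull of the permutations of $w$. Hence $P$ equals this convex hull, and $K=H/\alpha$.

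Suppose next that $w$ has no zero component, so that $k^++k^-=n+1\ge5$. By (6), $\beta\ge(k^+-1)\alpha$ and $\alpha\ge(k^--1)\beta$. Therefore $(k^+-1)(k^--1)\le1$, and so $k^-=1$ or $k^+=1$.

If $k^-=1$, then $w=\alpha(e-(n+1)e(j))$ for some $j$. By (5) for a singleton and by anonymity, $P\subset\{y\in E\mid y\le\alpha e\}$. This set is the simplex spanned by the permutations of $w$, so it equals $P$, and $K=\Delta/\alpha$. If $k^+=1$, the same argument with complements of singletons gives $P=\{y\in E\mid y\ge-\beta e\}$ and $K=-\Delta/\beta$. $\square$

**Corollary 4.1** *Let $n\ge4$. If a process with an anonymous ray polytope has a number of rays other than $n+1$ and $2^{n+1}-2$, then its number of stages is unbounded on $\mathcal G$.*

## 5 Cobb–Douglas economies

The functions in Lemma 4.1 become more complicated as $M$ grows. We now restrict ourselves to Cobb–Douglas economies and let $n$ grow. Both constructions use the same folding. For $m\ge1$ and $\eta>0$, define affine functions $\sigma_1,\dots,\sigma_m$ of variables $t,y_1,\dots,y_m$ by

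$$\sigma_1=\eta(4t-2),\qquad\sigma_{j+1}=2\eta(2y_j-\sigma_j)-\eta^{j+1}. \tag{7}$$

All their coefficients tend to zero with $\eta$.

**Lemma 5.1** *For every $J\subset I^m$ there is a point $(t,y)$ with $\frac14\le t\le\frac34$ at which $y_j=\max(\sigma_j,0)$ and $0<|\sigma_j|\le\eta^j$ for all $j$, and at which $\sigma_j>0$ exactly for $j\in J$.*

**Proof.** Choose $s_m=\pm\frac12$ and then $s_j=\pm(1+s_{j+1})/2$ for $j=m-1,\dots,1$, taking the plus sign exactly for the indices in $J$. Then $0<|s_j|<1$ and $s_{j+1}=2|s_j|-1$. Put $t=(s_1+2)/4$ and $y_j=\eta^j\max(s_j,0)$. Induction on (7) gives $\sigma_j=\eta^js_j$. $\square$

The $n(n+1)$-ray process is defined for any interior starting point $a$, by the conditions listed under 4 in Section 2 with $a$ in place of $v$.

**Theorem 5.1** *For every $n\ge2$ and every starting point $a\in\operatorname{int}S^n$, there is a Cobb–Douglas economy with $n+1$ goods and $n+1$ consumers that forces $2^{n-1}$ stages of the $n(n+1)$-ray process.*

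**Proof.** Change the units of the goods so that prices become proportional to $p_i/a_i$ and excess demands become $a_iz_i$. This preserves the class of Cobb–Douglas economies and moves the starting point to $v$. For $x\in\mathbb R^{n+1}$ put $\hat x=x-(a^Tx)e$. In the new units the process has ray polytope $\{x\in E\mid\sum_ia_i|\hat x_i|\le2\}$.

Write a local model as $f_i=a_i\zeta_i$. A point $x$ belongs to the face $(T^+,T^-)$ precisely when the following holds: on $T^+$ we have $\hat x_i\ge0$ and $\zeta_i$ is maximal, on $T^-$ we have $\hat x_i\le0$ and $\zeta_i$ is minimal, and $\hat x_i=0$ elsewhere. Its level is $\max_i\zeta_i-\min_i\zeta_i$.

Take $m=n-1$ in (7), with $t=-\hat x_{n+1}$ and $y_j=\hat x_j$. Let $V=\sum_{j<n}a_j$, and choose $\mu$ with $a_nV/(V+a_n)<\mu<a_n$. For $\gamma>0$ and a constant $C$ define

$$\begin{aligned}\zeta_n&=C-\mu(x_n-x_{n+1})+\gamma\sum_{j<n}(x_j-x_{n+1}),\\ \zeta_j&=\zeta_n+\sigma_j-y_j\qquad(j<n),\\ a_{n+1}\zeta_{n+1}&=-\sum_{i\le n}a_i\zeta_i .\end{aligned}$$

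These affine functions do not change when a multiple of $e$ is added to $x$, and $\sum_if_i=0$. So the Jacobian of $f$ has zero row and column sums. We check its off-diagonal entries for $\eta=0$, with $j<n$.

- For good $n$ we have $\partial\zeta_n/\partial x_j=\gamma$ and $\partial\zeta_n/\partial x_{n+1}=\mu-(n-1)\gamma$.
- For good $j$ and $l\ne j$ we have $\partial\zeta_j/\partial x_l=\partial\zeta_n/\partial x_l+a_l$. For $l=n$ this equals $a_n-\mu$.
- For good $n+1$ we have $\partial f_{n+1}/\partial x_n=(V+a_n)\mu-Va_n$ and $\partial f_{n+1}/\partial x_j=a_j(1-V)-(V+a_n)\gamma$.

All these numbers are positive for small $\gamma$, and they remain so for small $\eta$. Thus $f$ is a local model with $\varphi=0$.

For $J\subset I^{n-1}$, take $(t,y)$ from Lemma 5.1. This determines $\hat x$, and hence a nonzero point $x\in E$, through $\hat x_n=(a_{n+1}t-\sum_{j<n}a_jy_j)/a_n$. For small $\eta$ we have $\hat x_n>0$. For large $C$ we have $\zeta_i>0>\zeta_{n+1}$ for all $i\le n$, at all of these points. Moreover, $\hat x_j>0$ and $\zeta_j=\zeta_n$ for $j\in J$, whereas $\hat x_j=0$ and $\zeta_j<\zeta_n$ for the other $j<n$.

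So the point belongs to the face $(J\cup\{n\},\{n+1\})$ and to no other face, and its level is positive. Order these $2^{n-1}$ points by their levels and apply Lemma 2.1. $\square$

A process treats scarcity and abundance symmetrically if $K=-K$. The next theorem shows that this symmetry, together with a moderate number of rays, already causes exponential behaviour. The idea is to pair each good with a mirror good whose price moves in the opposite direction. Being a substitute for the mirror good then has the effect of being a complement to the original one.

**Theorem 5.2**  *Let $K=-K$ be a ray polytope that is invariant under the permutations of the first $n$ goods. Suppose that $K$ has fewer than $\binom nk$ rays, where $1\le k\le n/2$, and that*

$$m=\min\{\lfloor n/2\rfloor-k,\ \lfloor n/4\rfloor-1\}$$

*is positive. Then for every process with ray polytope $K$, some Cobb–Douglas economy forces $2^m$ stages.*

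**Proof.** Let $h=\lfloor n/2\rfloor$. Define $\pi:E\to\m athbb R^h$ by $\pi(x)_i=(x_i-x_{h+i})/2$. For $\xi\in\mathbb R^h$, let $\iota(\xi)\in E$ be the vector $(\xi,-\xi)$ completed with zeros. By symmetry and convexity, $\iota(\pi(x))\in K$ whenever $x\in K$. The convex set $Q=\{\xi\mid\iota(\xi)\in K\}$ is invariant under permutations and sign changes of the coordinates.

*Step 1: the shape of $K$.* Let $r$ be a vertex of $K$, and let $m_1,m_2,\dots$ be the multiplicities of the values among $r_1,\dots,r_n$. If all of them were at most $n-k$, they would be majorized by $(n-k,k)$. Then $\prod_im_i!\le k!\,(n-k)!$, and $r$ would have at least $\binom nk$ different permutations. So all but at most $k-1$ of $r_1,\dots,r_n$ are equal, and $\pi(r)$ has fewer than $k$ nonzero components.

The maximum $\nu>0$ of $\|\pi(x)\|_1$ over $K$ is attained at a vertex $r$. Changing signs in $\pi(r)$ and averaging over permutations, we find that $Q$ contains every vector with $k$ components equal to $\nu/k$ and the others zero. By convexity, $Q$ contains every $\xi\ge0$ with $\|\xi\|_1=\nu$ and $\|\xi\|_\infty\le\nu/k$.

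Call a pair $(\xi,\zeta)$ of nonzero vectors in $\mathbb R^h$ *matched* if $\xi\ge0$, $k\|\xi\|_\infty\le\|\xi\|_1$, and $\zeta_i=\|\zeta\|_\infty$ whenever $\xi_i>0$. For all $x\in K$,

$$\iota(\zeta)^Tx=2\zeta^T\pi(x)\le2\nu\|\zeta\|_\infty. \tag{8}$$

For a matched pair, equality holds at the point $\iota(\nu\xi/\|\xi\|_1)$ of $K$. So there is a face $F$ with $\iota(\xi)\in\operatorname{cone}F$ and $\iota(\zeta)\in N(F)$.

Suppose that one face $F$ serves for two matched pairs $(\xi,\zeta)$ and $(\xi',\zeta')$. Then the boundary point $\iota(\nu\xi'/\|\xi'\|_1)$ lies in $F$, and therefore it also gives equality in (8). Hence

$$\zeta_i=\|\zeta\|_\infty\quad\text{whenever }\xi'_i>0. \tag{9}$$

*Step 2: the folding.* Put $l=h-m$, so that $l\ge k$ and $l>m$. In (7) take $t=(\xi_1+\dots+\xi_l)/l$ and $y_j=\xi_{l+j}$. Define an affine function $\zeta(\xi)=c-B\xi$ by

$$\zeta_i=1-\xi_i\quad(i\le l),\qquad\zeta_{l+j}=1-t+2(\sigma_j-y_j)\quad(j\le m).$$

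For $\eta=0$ the diagonal entries of $B$ are $1$ in the first $l$ rows and $2$ in the others. The only other nonzero entries equal $1/l$ and fill the lower left block of size $m\times l$. Since $m<l$, the matrix is strictly diagonally dominant both by rows and by columns. Fix $0<\eta<\frac18$ so small that this remains true, with a positive diagonal.

For $J\subset I^m$, take $(t,y)$ from Lemma 5.1 and put $\xi^J=(t,\dots,t,y_1,\dots,y_m)$. Here $0\le y_j\le t$. All components of $\zeta(\xi^J)$ lie in $(0,1-t]$. The value $1-t$ is taken exactly at the indices $i\le l$ and $l+j$ with $j\in J$, and these indices form the support of $\xi^J$. So the pairs $(\xi^J,\zeta(\xi^J))$ are matched, and by (9) no face serves for two of them.

*Step 3: the local model.* It remains to find a substitution matrix $A$ with $A\iota(\xi)=\iota(B\xi)$. Choose $\varepsilon>0$ such that $B-\varepsilon I$ still has a positive diagonal and is strictly dominant by rows and columns. Write $B-\varepsilon I=D+B^+-B^-$, where $D$ is the diagonal part and $B^+$ and $B^-$ are the positive and negative parts of the remainder. Let the upper left block of a matrix $A'$ of order $n+1$ be

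$$\begin{pmatrix}D-B^-&-B^+\\-B^+&D-B^-\end{pmatrix}.$$

This block has positive row and column sums. If $n$ is odd, let row and column $n$ of $A'$ be zero. Fill row and column $n+1$ so that all row and column sums of $A'$ vanish.

The off-diagonal entries of $A'$ are then nonpositive. The last row has equal entries in columns $i$ and $h+i$, so $A'\iota(\xi)=\iota((B-\varepsilon I)\xi)$. Therefore $A=A'+\varepsilon\Pi$ is as required.

In the local model $f(x)=\iota(c)-Ax$ we have $f(\iota(\xi))=\iota(\zeta(\xi))$. The $2^m$ points $\iota(\xi^J)$ are nonzero, have positive levels and belong to faces, and no two belong to a common face. Order them by their levels and apply Lemma 2.1. $\square$

**Corollary 5.1** *For each $n$, consider a process with an anonymous ray polytope satisfying $K=-K$.*

*(a) If the number of rays is at most $(2-\varepsilon)^n$ for a fixed $\varepsilon\in(0,1)$, then there is a $c>0$ such that for all large $n$ some Cobb–Douglas economy forces at least $2^{cn}$ stages.*

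*(b) If every Cobb–Douglas economy in $\mathcal G$ has a path whose number of stages is bounded by a fixed polynomial in $n$, then the number of rays is at least $(1-o(1))\binom n{\lfloor n/2\rfloor}$.*

**Proof.** For (a), take $k=\lfloor\theta n\rfloor$, with $\theta<\frac12$ so close to $\frac12$ that $\binom nk>(2-\varepsilon)^n$ for large $n$. For (b), take $k=\lfloor n/2\rfloor-\lceil(\log n)^2\rceil$. Then $2^m$ eventually exceeds every polynomial, so there are at least $\binom nk$ rays, and $\binom nk/\binom n{\lfloor n/2\rfloor}\to1$. $\square$

## 6 The length of the path

In the preceding examples all stages take place near the starting point. For the $n(n+1)$-ray process, gross substitutability does not exclude large oscillations either.

**Theorem 6.1** *Let $n=3$. For every number $\ell$ there is a $z\in\mathcal G$ for which every path of the $n(n+1)$-ray process from $v$ has length at least $\ell$.*

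**Proof.** Choose $\frac32\le\rho_1<\dots<\rho_M\le2$, and a smooth function $\chi$ with compact support in $(1,3)$ such that

$$\chi(\rho_k)=(-1)^{k+1}\frac{\rho_k+3}{4\rho_k(3-\rho_k)}.$$

For $\varepsilon>0$ put $\Phi=3p_2-p_1$ and $\Psi=3p_4-p_3+\varepsilon p_3\chi(p_3/p_4)$, and define $z$ by

$$(p_1z_1,\,p_2z_2,\,p_3z_3,\,p_4z_4)^T=(\Phi,\,-\Phi,\,\Psi,\,-\Psi)^T+\varepsilon(\bar pe-p).$$

This function is homogeneous of degree zero and satisfies Walras' law. For small $\varepsilon$ all its cross derivatives are positive. The intermediate value theorem, applied separately on $p_1+p_2=\frac12$ and on $p_3+p_4=\frac12$, gives a zero point close to $(3,1,3,1)/8$. So $z\in\mathcal G$, and along every path $p_3/p_4$ takes the values $\rho_1,\dots,\rho_M$ in this order.

Put $D(p)=1/p_2-1/p_4$ and fix $\rho=\rho_k$. Let $\varepsilon\to0$ along a sequence, and for each $\varepsilon$ let $p\in S^n$ belong to a face and satisfy $p_3/p_4=\rho$. We claim that eventually all prices are at least $\frac1{12}$, and that $D(p)\to(-1)^k$.

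Recall that $p_i<\frac14$ implies that $z_i$ is minimal, hence negative, and that $p_i>\frac14$ implies that $z_i$ is maximal. Since $z_3\ge\frac12-O(\varepsilon)$, we have $p_3\ge\frac14$ and $p_4\ge\frac18$. If $p_1<\frac14$, then $z_1<0$ and so $\Phi<0$. This gives both $p_2<\frac14$ and $z_2>0$, which is impossible. So $p_1\ge\frac14$. If $p_2<\frac14$, then $z_2<0$, so that $\Phi>0$ and $p_2>\frac1{12}$. This proves the first part of the claim.

Pass to a convergent subsequence, and let $\rho'$ be the limit of $p_1/p_2$. Then $z$ tends to $(3/\rho'-1,\ \rho'-3,\ 3/\rho-1,\ \rho-3)$. If $\rho'<\rho$, then eventually neither $z_3$ nor $z_4$ is extreme, so that $p_3=p_4$. If $\rho'>\rho$, then eventually $z_1$ is not maximal and $z_2$ is not minimal, so that $p_1\le p_2$. Both are impossible, and therefore $\rho'=\rho$.

The limit of $p$ is thus $(\rho a,a,\rho b,b)$ with $a+b=1/(1+\rho)$ and $a,b\ge1/(4\rho)$. These relations imply $a,b<\frac14$, so eventually $z_2=z_4$. Writing $\tilde\rho=p_1/p_2$, direct expansion gives

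$$\begin{aligned}(1+z_1)(3+z_2)&=3+\varepsilon\Big(\frac{\tilde\rho+3}{4\tilde\rho p_2}-\tilde\rho-\frac3{\tilde\rho}\Big)+O(\varepsilon^2),\\ (1+z_3)(3+z_4)&=3+\varepsilon\Big(\frac{\rho+3}{4\rho p_4}-\rho-\frac3{\rho}+(\rho-3)\chi(\rho)\Big)+O(\varepsilon^2).\end{aligned}$$

Subtracting, and using $3+z_2=3+z_4\to\rho$, we obtain

$$\frac{z_1-z_3}{\varepsilon}\ \longrightarrow\ \frac{\rho+3}{4\rho^2}\Big(\frac1a-\frac1b-(-1)^k\Big).$$

If this limit were positive, then eventually $z_3$ would not be maximal, and so $\rho b=\frac14$. But then $1/a-1/b=-8\rho(\rho-1)/(3\rho-1)<-1$, which makes the limit negative. A negative limit is excluded in the same way, with $\rho a=\frac14$. This proves the claim.

For small $\varepsilon$, every path therefore passes through $M$ points at which all prices are at least $\frac1{12}$, and $D$ changes by at least one from each of these points to the next. Consecutive points are then at least $\frac1{144}$ apart in the sum norm. As $M$ is arbitrary, the theorem follows. $\square$

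In these economies the equilibrium stays close to $(3,1,3,1)/8$. By the proof of Theorem 3.1, the three classical processes reach it with suitably scaled prices moving monotonically, and hence along paths whose length is bounded independently of $M$.
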